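\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\GG}{{\mathcal G}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\SSS}{{\mathcal S}}
\newcommand{\oR}{{\mathbb R}}
\newcommand{\oZ}{{\mathbb Z}}
\newcommand{\gd}{\text{\rm gd}}
\newcommand{\ed}{\text{\rm ed}}
\newcommand{\tw}{\text{\rm tw}}
\newcommand{\tr}{\text{\rm tr}}
\newcommand{\Om}{\Omega}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{Forbidden minors and clique sums\\ beyond Gram dimension four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A graph $G$ has Gram dimension at most $k$ if every positive semidefinite matrix agrees, on the diagonal and on the edges of $G$, with a positive semidefinite matrix of rank at most $k$. Laurent and Varvitsiotis showed that for $k\le 4$ these graphs are characterized by at most two forbidden minors, and that they are the subgraphs of clique sums of at most three basic graphs. We show that neither feature persists. For every $k\ge 5$, no finite set of basic graphs suffices. As $k$ grows, there are $2^{\Omega(k^3)}$ minimal forbidden minors with $\Omega(k^3)$ nodes each. Both results also hold for the $(k-1)$-realizable graphs of Belk and Connelly and for the graphs whose parameter $\nu^=$ of van der Holst is at most $k$. We also prove that a graph of Gram dimension $r$ has at least $\binom r2$ edges, which is best possible.
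\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph. For a symmetric matrix $X$ indexed by $V$, let $\pi(X)\in\oR^{V\cup E}$ be the list of its diagonal entries and of its entries at the edges of $G$. If $X$ is positive semidefinite (psd), we call it a {\em psd completion} of $a=\pi(X)$, and we write $\gd(G,a)$ for the smallest rank of a psd completion of $a$. Completions of small rank are needed in distance geometry and in semidefinite programming. Laurent and Varvitsiotis \cite{LV} introduced the following parameter, which measures the rank that can be guaranteed from the graph alone.

\begin{definition}
The Gram dimension $\gd(G)$ is the maximum of $\gd(G,a)$ over all $a\in\oR^{V\cup E}$ having a psd completion. The class of graphs with $\gd(G)\le k$ is denoted by $\GG_k$.
\end{definition}

The class $\GG_k$ is closed under minors, so it has finitely many minimal forbidden minors \cite{RS}. The main theorem of \cite{LV} determines them for $k\le 4$: there is only $K_{k+1}$ when $k\le 3$, and there are $K_5$ and $K_{2,2,2}$ when $k=4$.

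The proof rests on a second description of these classes. Call a class of graphs {\em finitely generated} if it has a finite subset $\mathcal F$ such that every member of the class is a subgraph of an iterated clique sum of copies of graphs in $\mathcal F$. For $k\le 3$ the class $\GG_k$ is generated by $K_k$. The class $\GG_4$ is generated by $K_4$, the Wagner graph $V_8$ and the pentagonal prism, and most of \cite{LV} is devoted to the last two graphs.

In this paper we study how far these two descriptions extend to larger $k$.

\medskip\noindent{\bf Main Theorem.} {\em
\begin{itemize}
\item[(i)] As $k\to\infty$, the class $\GG_k$ has at least $2^{(1/432-o(1))k^3}$ pairwise non-isomorphic minimal forbidden minors, each with at least $(1/216-o(1))k^3$ nodes.
\item[(ii)] The class $\GG_k$ is finitely generated if and only if $k\le 4$.
\item[(iii)] For every $k\ge 1$, each minimal forbidden minor for $\GG_k$ other than $K_{k+1}$ has more than $\binom{k+1}2$ edges.
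\end{itemize}}

Thus the lists of forbidden minors become superexponentially long, and the reduction to finitely many basic graphs fails at the first value of $k$ not treated in \cite{LV}.

Two other parameters lead to the same classes for $k\le 4$: the realizable dimension $\ed(G)$ of Belk and Connelly \cite{Belk,BC}, shifted by one, and the parameter $\nu^=(G)$ of van der Holst \cite{H03}. Part (i) and the negative half of part (ii) also hold for the classes defined by $\ed(G)\le k-1$ and by $\nu^=(G)\le k$ (Theorems~\ref{thm:many} and~\ref{thm:notfg}).

\medskip
We are not aware of earlier work on the growth of the forbidden minors for these three parameters. The papers just cited, and the work of Oba and Tanigawa \cite{OT} on multigraphs, give lists for small values. For tree-width, lower bounds on the number of forbidden minors go back to \cite{Ram}. They do not carry over automatically, since a forbidden minor for tree-width at most $k-1$ can belong to $\GG_k$, as $V_8$ does for $k=4$.

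A quadratic lower bound on the size of the largest forbidden minor does follow from known results. The general rank bound for spectrahedra \cite{Bar95} gives
\begin{equation}\label{eq:old}
\binom{\gd(G)+1}{2}\le |V|+|E|,
\end{equation}
and $\gd$ is unbounded on planar graphs \cite{dV98,LV}. Hence $\GG_k$ has a planar minimal forbidden minor, and it has $\Omega(k^2)$ nodes. Since a Gram matrix of $k+1$ vectors has only $\binom{k+2}2$ free entries, one might expect that $O(k^2)$ edges always suffice to witness $\gd(G)>k$. Part (i) shows that this is false.

Part (iii) comes from a sharpening of (\ref{eq:old}). We show that $|V|$ can be replaced by the number of nodes of degree at least $\gd(G)-1$, and deduce that $\binom{\gd(G)}2\le |E|$ (Theorem \ref{thm:edges}). As $\ed(G)\le\gd(G)-1$, this strengthens Barvinok's inequality $\binom{\ed(G)+1}2\le|E|$ \cite{Bar95,Bar01}.

\medskip
Several ingredients are taken from elsewhere. That a grid is minor-minimal for carrying its rows and its columns as two systems of disjoint paths is familiar from the study of intertwined connectivities \cite{CW,HZ}; related examples occur in network coding \cite{LSB}. Lemma \ref{lem:forcing} is a zero forcing argument in the sense of \cite{AIM}. Our upper bounds follow the scheme of \cite{Belk,SY06,LV}, in which one finds a stress matrix by optimization and then folds the configuration. The difference is that we do not stretch a non-edge. We subtract as much as possible from the parts that can be folded, which forces all these parts to be stressed. Finally, using a stress to remove the diagonal from a dimension count is the idea behind Pendavingh's edge bound for the Colin de Verdi\`ere number \cite{Pen}.

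\subsubsection*{Contents of the paper.}
Section \ref{sec:prelim} collects the known facts that we use. Section \ref{sec:many} proves part (i). In Section \ref{sec:fold} we develop the upper bound technique and prove part (iii). In Section \ref{sec:five} we apply it to an explicit family of graphs and prove part (ii). Section \ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and related parameters}

We write $\SSS^\rho$ for the space of symmetric $\rho\times\rho$ matrices, $\la\cdot,\cdot\ra$ for the trace inner product and $X[U]$ for the principal submatrix indexed by $U$. In expressions such as $ij\in V\cup E$, a node $i$ stands for the pair $ii$. For $R\subseteq V$, the set $N(R)$ consists of the nodes outside $R$ with a neighbor in $R$. The graph $\nabla G$ arises from $G$ by adding a node adjacent to all others. The {\em clique sum} of two graphs whose common nodes form a clique in both is their union. The tree-width $\tw(G)$ is at most $k-1$ when $G$ has a tree decomposition with bags of size at most $k$.

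The {\em realizable dimension} $\ed(G)$ is the smallest $d$ such that, for any points $(p_i)_{i\in V}$ of a Euclidean space, there are points $(q_i)_{i\in V}$ of $\oR^d$ with $\|q_i-q_j\|=\|p_i-p_j\|$ for all $ij\in E$.

Let $\CC(G)$ be the cone of psd matrices $\Om$ with $\Om_{ij}=0$ whenever $i,j$ are distinct and non-adjacent. Such a matrix has the {\em strong Arnold property} if $Z=0$ is the only symmetric matrix with $\Om Z=0$ and $\pi(Z)=0$. The parameter $\nu^=(G)$ is the largest corank of a matrix in $\CC(G)$ with this property.

\subsection{Known properties}

All of the following can be found in \cite[Section 2]{LV}. The monotonicity of $\ed$ and $\nu^=$ is from \cite{BC} and \cite{H03}.

\begin{theorem}\label{thm:known}
The parameters $\gd$, $\ed$ and $\nu^=$ are minor monotone, and $\gd(K_n)=\ed(K_n)+1=\nu^=(K_n)=n$. Every graph $G$ satisfies $\gd(\nabla G)=\gd(G)+1$ and
$$\max\{\nu^=(G),\ \ed(G)+1\}\ \le\ \gd(G)\ \le\ \tw(G)+1.$$
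\end{theorem}

\begin{lemma}\label{lem:glue}
Let $X_1,X_2$ be psd matrices of rank at most $k$, indexed by $V_1$ and $V_2$, with $X_1[V_1\cap V_2]=X_2[V_1\cap V_2]$. Then there is a psd matrix $X$ of rank at most $k$, indexed by $V_1\cup V_2$, with $X[V_1]=X_1$ and $X[V_2]=X_2$.
\end{lemma}

\section{Forbidden minors with cubically many nodes}\label{sec:many}

In this section we prove the following form of part (i).

\begin{theorem}\label{thm:many}
Let $f$ be one of the parameters $\gd$, $\nu^=$ and $\ed+1$. Let $k\ge 23$ and set
$$\ell=\lfloor (k+1)/6\rfloor,\qquad s=\lfloor (k+1)/12\rfloor,\qquad n=k+1+2s\ell^2.$$
The class of graphs with $f(G)\le k$ has at least
$$\frac{2^{s(\ell-2)(\ell-3)}}{(n+1)^{k+1+10s\ell}}\ =\ 2^{k^3/432-O(k^2\log k)}$$
non-isomorphic minimal forbidden minors with at least $2s(\ell-2)^2$ nodes each.
\end{theorem}

The plan is to remove $O(k)$ edges from $K_{k+1}$ and to compensate for them by a grid with $\Omega(k^2)$ nodes, in which no edge can be deleted or contracted. There is room to do this $\Omega(k)$ times. Replacing the grids by double covers then produces many different graphs.

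\subsection{The construction}

Set $h=2\ell$. Then $\ell\ge4$, $s\ge 2$ and $2h+4s\le k+1$.

Given bits $\tau_{ij}\in\oZ_2$ for $i\in[\ell]$, $j\in[\ell-1]$, the corresponding {\em double grid} has node set $[\ell]\times[\ell]\times\oZ_2$ and two kinds of edges:
\begin{itemize}
\item the {\em vertical} edges, joining $(i,j,\epsilon)$ to $(i+1,j,\epsilon)$;
\item the {\em horizontal} edges, joining $(i,j,\epsilon)$ to $(i,j+1,\epsilon+\tau_{ij})$.
\end{itemize}
Its $i$-th {\em row} consists of the $h$ nodes with first coordinate $i$, and its $j$-th {\em column} of the $h$ nodes with second coordinate $j$. The horizontal edges lie within rows and form perfect matchings between consecutive columns. The vertical edges lie within columns and form perfect matchings between consecutive rows. Until Section \ref{sec:count} we use only these properties, which are symmetric in rows and columns.

Let $K$ be a set of $k+1$ nodes. Choose disjoint subsets $I,J,A_1,B_1,\ldots,A_s,B_s$ of $K$ with $|I|=|J|=h$ and $|A_t|=|B_t|=2$.

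\begin{definition}{\bf (The graph $G_\tau$)}
Let $\Gamma_1,\ldots,\Gamma_s$ be double grids, disjoint from each other and from $K$, and let $\tau$ be the list of all their bits. The graph $G_\tau$ consists of $K$, the graphs $\Gamma_t$, and the following edges:
\begin{itemize}
\item[(a)] all pairs in $K$, except those between $I$ and $A_1\cup\cdots\cup A_s$ and those between $J$ and $B_1\cup\cdots\cup B_s$;
\item[(b)] for each $t$, a perfect matching between $I$ and the first column of $\Gamma_t$, and one between $J$ and the first row of $\Gamma_t$;
\item[(c)] for each $t$, all pairs between $A_t$ and the last column of $\Gamma_t$, and all pairs between $B_t$ and the last row of $\Gamma_t$.
\end{itemize}
The edges of $\Gamma_1,\ldots,\Gamma_s$ are called {\em grid edges}.
\end{definition}

The graph $G_\tau$ has $n$ nodes. The choice of the matchings in (b) does not matter.

\subsection{The graph $G_\tau$ has Gram dimension at least $k+1$}

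Set $U=I\cup J$, which is a clique, and let $W$ be the set of nodes outside $K$. Consider the Laplacian of the graph on $U\cup W$ formed by the grid edges and the edges in (b). Let $M$ be its $W\times W$ block and $-T$ its $W\times U$ block. Then $M\one=T\one$, and $M$ is positive definite because every node of $W$ is connected to $U$. Define
$$\Om[U\cup W]=\begin{pmatrix}T^{\sf T}M^{-1}T&-T^{\sf T}\\ -T&M\end{pmatrix},$$
and let the rows and columns of $\Om$ indexed by $K\setminus U$ be zero. The Schur complement of $M$ vanishes, so $\Om\in\CC(G_\tau)$ and
\begin{equation}\label{eq:kernel}
\ker\Om=\{z: Mz_W=Tz_U\}.
\end{equation}
In particular $\Om$ has corank $k+1$ and $\Om\one=0$. A vector of $\ker \Om$ that vanishes on $U$ also vanishes on $W$.

\begin{lemma}\label{lem:forcing}
Let $z\in\ker\Om$ and $t\in[s]$. If $z$ vanishes on $J$ and on the last column of $\Gamma_t$, then it vanishes on $I$. If $z$ vanishes on $I$ and on the last row of $\Gamma_t$, then it vanishes on $J$.
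\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first claim. Let $C_1,\ldots,C_\ell$ be the columns of $\Gamma_t$ and set $C_0=I$. Suppose that $z$ vanishes on $J\cup C_j\cup\cdots\cup C_\ell$, where $j\ge1$, and let $x\in C_j$. Row $x$ of $\Om$ has exactly one nonzero entry outside this set, at the node of $C_{j-1}$ matched to $x$. So $(\Om z)_x=0$ forces $z$ to vanish at that node. Hence $z$ vanishes on $C_{j-1}$, and the claim follows by induction.
\qed\end{proof}

\begin{lemma}\label{lem:lower}
We have $\nu^=(G_\tau)\ge k+1$ and $\ed(G_\tau)\ge k$. Hence $\gd(G_\tau)\ge k+1$.
\end{lemma}

\begin{proof}
For the first inequality we check the strong Arnold property. Let $Z$ be symmetric with $\Om Z=0$ and $\pi(Z)=0$. For $v\in A_t$, column $v$ of $Z$ lies in $\ker\Om$ and vanishes on $J$ and on the last column of $\Gamma_t$, since these nodes are adjacent to $v$. By Lemma \ref{lem:forcing} it vanishes on $I$. In the same way $Z$ vanishes between $B_t$ and $J$. These are all the non-edges inside $K$, so $Z[K]=0$. By (\ref{eq:kernel}), the columns of $Z$ indexed by $K$ are zero. As $Z$ is symmetric, every column of $Z$ vanishes on $K$, and (\ref{eq:kernel}) gives $Z=0$.

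For the second inequality, let $P$ be the matrix whose columns form a basis of $\ker\Om$ and whose rows $p_x\in\oR^K$ satisfy $p_v=e_v$ for $v\in K$. Let $(q_x)$ be any points with the same edge lengths as $(p_x)$. Place both configurations in a common space. Since $U$ is a clique, after an isometry we have $q_u=p_u$ for $u\in U$. Using $\Om\one=0$ and $\Om\in\CC(G_\tau)$,
$$-2\sum_{x,y}\Om_{xy}\,q_x^{\sf T}q_y=\sum_{x,y}\Om_{xy}\|q_x-q_y\|^2=\sum_{x,y}\Om_{xy}\|p_x-p_y\|^2=0 .$$
As $\Om$ is psd, each coordinate of $(q_x)$ is a vector of $\ker\Om$. By (\ref{eq:kernel}), $q_x=p_x$ for all $x\in U\cup W$.

Fix $v\in A_t$ and set $z_x=\|p_x-q_v\|^2-\|p_x-p_v\|^2$. This is an affine function of $p_x$, so $z\in\ker\Om$. It vanishes at the neighbors of $v$ in $U\cup W$, and hence on $I$ by Lemma \ref{lem:forcing}. So the distances between $A_t$ and $I$ are the same in both configurations, and likewise those between $B_t$ and $J$. Therefore $(q_v)_{v\in K}$ is a regular simplex of dimension $k$.
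\qed\end{proof}

\subsection{No grid edge can be deleted or contracted}

\begin{lemma}\label{lem:critical}
If $e$ is a grid edge, then $G_\tau\backslash e$ and $G_\tau/e$ have tree-width at most $k-1$.
\end{lemma}

\begin{proof}
We may assume that $e$ lies in $\Gamma_1$. By the symmetry that exchanges rows with columns, $I$ with $J$ and $A_t$ with $B_t$, we may also assume that either $e$ is horizontal and is deleted, or $e$ is vertical and is contracted.

Let $H_t$ consist of $\Gamma_t$, the set $I$ and the matching between them. Write $C_0=I$ and let $C_1,\ldots,C_\ell$ be the columns of $\Gamma_t$. We build a path decomposition $\mathcal P_t$ of $H_t$, starting with the bag $C_0$. To pass from the bag $C_{j-1}$ to the bag $C_j$, take the matching edges $xx'$ with $x\in C_{j-1}$, $x'\in C_j$ one at a time. For each of them, form one new bag by adding $x'$ and another by then removing $x$. All bags have size $h$ or $h+1$, every column is a bag, and the last bag is $C_\ell$.

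We adapt $\mathcal P_1$ to the operation on $e$. If $e=xx'$ is horizontal and deleted, we remove $x$ before adding $x'$. If $e$ is vertical and contracted, we identify its two ends in all bags. In both cases there is now a bag $S$ of size $h-1$, and it is not the first bag.

Set $K_0=K\setminus(I\cup A_1)$, so that $|K_0|=k-1-h$ and $J\cup B_1\subseteq K_0$. Enlarge the bags as follows.
\begin{itemize}
\item In $\mathcal P_1$, add $K_0$ to every bag before $S$. These bags now have size at most $(h+1)+(k-1-h)=k$.
\item Add $K_0\cup A_1$ to $S$. This bag now has size $(h-1)+(k+1-h)=k$.
\item Add $J\cup A_1\cup B_1$ to every bag of $\mathcal P_1$ after $S$. For $t\ge2$, add $J\cup A_t\cup B_t$ to every bag of $\mathcal P_t$. These bags now have size at most $2h+5\le k$.
\end{itemize}
The first bag of $\mathcal P_1$ has become $K\setminus A_1$. Join it to the first bag of each $\mathcal P_t$ with $t\ge2$, to obtain a tree.

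A node of $K\setminus A_1$ lies in the first bag of $\mathcal P_1$, and its bags form an initial segment (possibly empty) of each path. Any other node occurs in one path only, in consecutive bags. So the bags containing a given node form a subtree.

It remains to check the edges. Those of the graphs $H_t$ are covered by construction. An edge inside $K$ lies in $K\setminus A_1$ or in $K_0\cup A_1$, because there are no edges between $I$ and $A_1$. The edges from $\Gamma_t$ to $J\cup B_t$ are covered since every bag of $\mathcal P_t$ contains $J\cup B_t$. The edges from $\Gamma_t$ to $A_t$ lie in the last bag of $\mathcal P_t$. So we have a tree decomposition with bags of size at most $k$.
\qed\end{proof}

\subsection{Counting the forbidden minors}\label{sec:count}

We now prove Theorem \ref{thm:many}. Call a node $(i,j,\epsilon)$ of a double grid {\em inner} if $2\le i,j\le\ell-1$. The graph $G_\tau$ has $2s(\ell-2)^2$ inner nodes and at most $k+1+8s\ell$ other nodes. Every edge at an inner node is a grid edge.

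By Lemma \ref{lem:lower} we have $f(G_\tau)>k$. So $G_\tau$ has a minor $F_\tau$ that is minor-minimal with $f(F_\tau)>k$. Fix a model of $F_\tau$ in $G_\tau$. It consists of disjoint connected branch sets, one for each node of $F_\tau$, and of one representing edge of $G_\tau$ for each edge of $F_\tau$.

Let $e$ be a grid edge. If both ends of $e$ lie in one branch set, then $F_\tau$ is a minor of $G_\tau/e$. Otherwise, unless $e$ is a representing edge, $F_\tau$ is a minor of $G_\tau\backslash e$. By Lemma \ref{lem:critical} and Theorem \ref{thm:known}, both of these graphs have $f\le k$. Hence every grid edge is a representing edge. It follows that each inner node is a branch set by itself, and that the inner nodes induce the same subgraph in $F_\tau$ as in $G_\tau$. In particular $F_\tau$ has at least $2s(\ell-2)^2$ nodes.

Now let the bits $\tau_{ij}$ with $2\le i\le \ell-1$ and $2\le j\le\ell-2$ vary in all $s$ double grids, and set the other bits to zero. This gives $2^{s(\ell-2)(\ell-3)}$ lists $\tau$. We bound the number of them for which $F_\tau$ is isomorphic to a given graph $F$, which has at most $n$ nodes. For each such $\tau$, fix an isomorphism and record:
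\begin{itemize}
\item the set of nodes of $F$ that are not inner nodes;
\item for each inner node of the form $(2,j,\epsilon)$ in each $\Gamma_t$, the corresponding node of $F$, which we call {\em marked}.
\end{itemize}
There are at most $(n+1)^{k+1+8s\ell}\,n^{2s\ell}$ possible records.

The record determines $\tau$. Indeed, in the subgraph induced by the inner nodes, the node $(i,j,\epsilon)$ of $\Gamma_t$ has a unique nearest marked node. This is the node $(2,j,\epsilon)$ of $\Gamma_t$, at distance $i-2$. So $t,i,j,\epsilon$ can be recovered for every inner node of $F$, and the variable bits can then be read off from the horizontal edges. Dividing the number of lists by the number of records proves Theorem \ref{thm:many}.
\qed

\section{Upper bounds on the Gram dimension}\label{sec:fold}

Parts (ii) and (iii) need upper bounds that do not come from tree-width. In this section we show that, if $\gd(G)>k$, then this is witnessed by a configuration in which all easily folded parts of $G$ are stressed.

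\subsection{Foldable sets}

\begin{definition}{\bf (Foldable set)}
For a nonempty set $R\subseteq V$, let $G_R$ be obtained from the subgraph of $G$ induced by $R\cup N(R)$ by making $N(R)$ a clique. We call $R$ {\em $k$-foldable} if $\gd(G_R)\le k$.
\end{definition}

For instance, a single node of degree at most $k-1$ is $k$-foldable.

\begin{lemma}\label{lem:fold}
Let $R$ be $k$-foldable and let $D$ be a psd matrix that is zero outside $R\times R$. If $a$ has a psd completion of rank at most $k$, then so does $a+\pi(D)$.
\end{lemma}

\begin{proof}
Let $X$ be a psd completion of $a$ of rank at most $k$. As $\gd(G_R)\le k$, some psd matrix $Y$ of rank at most $k$ agrees with $(X+D)[R\cup N(R)]$ on the diagonal and on the edges of $G_R$. Since $N(R)$ is a clique of $G_R$, we have $Y[N(R)]=X[N(R)]$. Apply Lemma \ref{lem:glue} to $Y$ and $X[V\setminus R]$. Every edge of $G$ lies in $R\cup N(R)$ or in $V\setminus R$, so the resulting matrix is a psd completion of $a+\pi(D)$.
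\qed\end{proof}

\subsection{A stress matrix from semidefinite programming}

\begin{theorem}\label{thm:stress}
Let $\gd(G)>k$ and let $R_1,\ldots,R_m$ be $k$-foldable sets, where $m\ge0$. Then there exist $\Om\in\CC(G)$, an integer $\rho>k$ and a $V\times[\rho]$ matrix $P$ of rank $\rho$, with rows $p_i$, such that
\begin{itemize}
\item[(a)] $\Om[R_t]$ is positive definite for every $t\in[m]$;
\item[(b)] $\Om P=0$;
\item[(c)] the matrices $p_ip_j^{\sf T}+p_jp_i^{\sf T}$ with $ij\in V\cup E$ span $\SSS^\rho$.
\end{itemize}
\end{theorem}

\begin{proof}
The diagonal of a psd matrix bounds all its entries. Hence the set of vectors with a psd completion of rank at most $k$ is closed. So we can choose a positive definite matrix $A$ such that $a=\pi(A)$ satisfies $\gd(G,a)>k$. Consider the program
\begin{equation}\label{eq:primal}
\max\ \sum_t\tr D_t\quad\text{s.t.}\quad \pi\Big(X+\sum_tD_t\Big)=a,\quad X\succeq0,\quad D_t\succeq 0\ \ (t\in[m]),
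\end{equation}
where $D_t$ is indexed by $R_t$ and is padded with zeros in the sum. Its dual is
\begin{equation}\label{eq:dual}
\min\ \la\Om,A\ra\quad\text{s.t.}\quad \Om\in\CC(G),\quad \Om[R_t]\succeq \mathrm{Id}\ \ (t\in[m]).
\end{equation}
The feasible region of (\ref{eq:primal}) is compact. It contains a strictly feasible point, obtained by taking each $D_t$ to be a small multiple of the identity and $X=A-\sum_tD_t$. So both optima are attained and they are equal. For optimal solutions,
$$0=\la\Om,A\ra-\sum_t\tr D_t=\la\Om,X\ra+\sum_t\la\Om[R_t]-\mathrm{Id},D_t\ra .$$
All terms on the right are nonnegative, so $\la\Om,X\ra=0$. Property (a) holds by (\ref{eq:dual}).

Set $a'=\pi(X)$. If $\gd(G,a')\le k$, then $m$ applications of Lemma \ref{lem:fold} give $\gd(G,a)\le k$. Hence every psd completion of $a'$ has rank larger than $k$. Let $X'$ be an extreme point of the compact convex set of these completions. Write $X'=PP^{\sf T}$, where $P$ has $\rho>k$ linearly independent columns. Since $\Om\in\CC(G)$, we have $\la\Om,X'\ra=\la\Om,X\ra=0$, which gives (b).

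If (c) fails, there is a nonzero $Y\in\SSS^\rho$ with $\pi(PYP^{\sf T})=0$. For small $\delta>0$, the matrices $P(\mathrm{Id}\pm\delta Y)P^{\sf T}$ are then distinct psd completions of $a'$ with midpoint $X'$. This contradicts the choice of $X'$.
\qed\end{proof}

\begin{corollary}\label{cor:core}
Let $K\subseteq V$ have size $k+1$, and suppose that the node set of every component of $G-K$ is $k$-foldable. If $\gd(G)>k$, then there is $\Om\in\CC(G)$ of corank $k+1$, with the strong Arnold property, such that $\Om[V\setminus K]$ is positive definite.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:stress} to the components of $G-K$. The matrix $\Om[V\setminus K]$ is block diagonal with positive definite blocks, so $\Om$ has corank at most $k+1$. By (b), $\rho=k+1$ and the columns of $P$ form a basis of $\ker\Om$. Hence every symmetric $Z$ with $\Om Z=0$ has the form $PYP^{\sf T}$ with $Y\in\SSS^\rho$. If also $\pi(Z)=0$, then $Y=0$ by (c).
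\qed\end{proof}

\subsection{A sharp bound in terms of the number of edges}

\begin{theorem}\label{thm:edges}
Let $G=(V,E)$ have Gram dimension $r\ge2$, and let $b$ be its number of nodes of degree at least $r-1$. Then
$$\binom{r+1}2\le |E|+b.$$
Moreover $|E|\ge\binom r2$, with equality only if $G$ consists of $K_r$ and isolated nodes.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:stress} with $k=r-1$ to the sets $\{i\}$, where $i$ ranges over the nodes of degree at most $r-2$. For such a node, $\Om_{ii}>0$ and $\Om_{ii}p_i=-\sum_{j:ij\in E}\Om_{ij}p_j$. Therefore
$$2\,\Om_{ii}\,p_ip_i^{\sf T}=-\sum_{j:ij\in E}\Om_{ij}\,(p_ip_j^{\sf T}+p_jp_i^{\sf T}).$$
So these nodes can be omitted from the spanning family in (c). This leaves $|E|+b$ matrices spanning $\SSS^\rho$, where $\rho\ge r$, and the first claim follows.

If $b<r$, we get $|E|>\binom r2$. If $b\ge r$, summing degrees gives $2|E|\ge b(r-1)\ge r(r-1)$. Equality requires $r$ nodes of degree $r-1$ and all other nodes to be isolated.
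\qed\end{proof}

A minimal forbidden minor for $\GG_k$ has $r\ge k+1$, and it contains $K_{k+1}$ only if it equals $K_{k+1}$. So part (iii) of the Main Theorem follows.

Theorem \ref{thm:edges} also shows that a graph with maximum degree at most $k-1$ and fewer than $\binom{k+2}2$ edges belongs to $\GG_k$. For example, $V_8$ is cubic and has $12<15$ edges. This recovers the inequality $\gd(V_8)\le4$ of \cite{LV} without any case analysis.

\section{The class $\GG_5$ is not finitely generated}\label{sec:five}

\begin{definition}{\bf (The graph $Q_n$)}
For $n\ge3$, take the prism formed by two circuits $(u_0,u_1,\ldots,u_n)$ and $(v_0,v_1,\ldots,v_n)$ and the edges $u_iv_i$ for $0\le i\le n$. The graph $Q_n$ is obtained by adding a node $w$ adjacent to $u_1$, $v_1$, $u_n$, $v_n$ and $v_0$.
\end{definition}

We call the sets $\{u_i,v_i\}$ with $1\le i\le n$ the {\em rungs}. Their union $L$ induces a ladder, which has tree-width 2.

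\subsection{The graph $Q_n$ has Gram dimension at most 5}

\begin{theorem}\label{thm:Qn}
For every $n\ge3$, $\gd(Q_n)\le5$.
\end{theorem}

\begin{proof}
Set $U=\{u_1,v_1,u_n,v_n\}$ and $K=U\cup\{v_0,w\}$. The components of $Q_n-K$ are $\{u_0\}$ and $R=L\setminus U$. The first is 5-foldable since $u_0$ has degree 3. For the second we have $N(R)=U$, and deleting $u_1,v_1$ from $(Q_n)_R$ leaves a ladder. So $(Q_n)_R$ has tree-width at most 4, and $R$ is 5-foldable too.

Suppose that $\gd(Q_n)>5$ and let $\Om$ be given by Corollary \ref{cor:core}. As $\Om$ has corank 6 and is positive definite outside $K$, restriction to $K$ is a bijection from $\ker\Om$ onto $\oR^K$. Let $P$ be the matrix whose columns form a basis of $\ker\Om$ and whose rows $p_x\in\oR^K$ satisfy $p_x=e_x$ for $x\in K$. Solving $\Om P=0$ on the two components, we find that $p_x$ is supported on $U$ for every $x\in L$, and that
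\begin{equation}\label{eq:u0}
\Om_{u_0u_0}\,p_{u_0}=-\Om_{u_0u_1}e_{u_1}-\Om_{u_0u_n}e_{u_n}-\Om_{u_0v_0}e_{v_0},\qquad \Om_{u_0u_0}>0 .
\end{equation}

Assume first that $\Om_{u_0v_0}=0$. Then $p_{v_0}$ is the only row of $P$ with a nonzero $v_0$-coordinate. Choose a nonzero vector $c$ in the span of $e_{u_1}$ and $e_{u_n}$ that is orthogonal to $p_{u_0}$, and set
$$Z=P\,(e_{v_0}c^{\sf T}+c\,e_{v_0}^{\sf T})\,P^{\sf T}.$$
Then $Z\neq0$ and $\Om Z=0$. The entry $Z_{xy}$ can be nonzero only if one of $x,y$ is $v_0$ and the vector at the other is not orthogonal to $c$. But $c$ is orthogonal to the vectors at $v_0$ and at its neighbors $u_0,v_1,v_n,w$. So $\pi(Z)=0$, contradicting the strong Arnold property.

Assume now that $\Om_{u_0v_0}\ne0$. Row $v_0$ of the equation $\Om P=0$ shows that $p_{u_0}$ lies in the span of $e_{v_0},e_{v_1},e_{v_n},e_w$. By (\ref{eq:u0}), $p_{u_0}$ is a multiple of $e_{v_0}$. Hence the four columns of $P$ indexed by $U$ vanish at $u_0,v_0,w$, that is, they are supported on $L$. So $\Om[L]$ has corank at least 4.

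The matrix $\Om[L]$ has the strong Arnold property with respect to the ladder. Indeed, since $\Om$ is psd, a vector of $\ker\Om[L]$ padded with zeros lies in $\ker\Om$. So a matrix violating the property for $\Om[L]$, padded with zeros, would violate it for $\Om$. Thus the ladder has $\nu^=\ge4$ and tree-width 2, which contradicts Theorem \ref{thm:known}.
\qed\end{proof}

\subsection{The graph $Q_n$ cannot be built from small pieces}

Call a tree decomposition of a graph $H$ a {\em clique decomposition} if the intersection of any two adjacent bags is a clique of $H$. Every clique lies in a bag of any tree decomposition. Hence, by induction, an iterated clique sum of graphs with at most $m$ nodes has a clique decomposition with bags of size at most $m$. Restricting the bags gives such a decomposition for each of its induced subgraphs.

\begin{lemma}\label{lem:bag}
Let $H$ be a graph with no $K_6$ minor that contains $Q_n$ as a spanning subgraph. Then every clique decomposition of $H$ has a bag of size at least $n$.
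\end{lemma}

\begin{proof}
We first claim that, for any clique $S$ of $H$, all rungs disjoint from $S$ lie in one component of $Q_n-S$.

Suppose that rungs $i<j$ lie in different components. Replace $S$ by the neighborhood, in $Q_n$, of the component containing rung $i$. This is still a clique of $H$ separating the two rungs in $Q_n$. Contracting the component gives a complete minor of $H$ on $|S|+1$ nodes, so $|S|\le4$. The two circuits of the prism provide four internally disjoint paths between the two rungs. Hence $S$ consists of exactly one interior node of each path. In particular $w\notin S$, and $S$ contains a node of each circuit with index strictly between $i$ and $j$.

One of the two rungs is separated from $w$. If it is rung $i$, then $S$ meets both paths $(u_i,u_{i-1},\ldots,u_1,w)$ and $(v_i,v_{i-1},\ldots,v_1,w)$. If it is rung $j$, then $S$ meets both paths $(u_j,u_{j+1},\ldots,u_n,w)$ and $(v_j,v_{j+1},\ldots,v_n,w)$. In either case $S=\{u_\alpha,u_\beta,v_\gamma,v_\delta\}$ with $1\le\alpha<\beta\le n$ and $1\le\gamma<\delta\le n$. The six sets
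$$\{u_1,\ldots,u_\alpha\},\ \{u_\beta,\ldots,u_n\},\ \{v_1,\ldots,v_\gamma\},\ \{v_\delta,\ldots,v_n\},\ \{u_0,v_0\},\ \{w\}$$
are disjoint, connected and pairwise adjacent in $H$. This is a $K_6$ minor, and the claim is proved.

Now take a clique decomposition of $H$. An edge of its tree determines a clique $S$, and splits the other nodes of $H$ into two sides with no edge between them. By the claim, one side contains all rungs disjoint from $S$. Orient the tree edge towards such a side. Some bag $B$ has no outgoing edge. A rung disjoint from $B$ is connected, so it would lie on the far side of a tree edge at $B$, contrary to the orientation. Hence $B$ meets all $n$ rungs.
\qed\end{proof}

\begin{theorem}\label{thm:notfg}
Let $f$ be one of the parameters $\gd$, $\nu^=$ and $\ed+1$, and let $k\ge5$. The class of graphs with $f(G)\le k$ is not finitely generated.
\end{theorem}

\begin{proof}
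Suppose that the class is generated by members with at most $m$ nodes, and take $n>\max\{m,2\}$. Let $G$ be obtained from $Q_n$ by applying $\nabla$ exactly $k-5$ times. By Theorems \ref{thm:known} and \ref{thm:Qn}, $f(G)\le\gd(G)\le k$. So $G$ is a subgraph of an iterated clique sum $H'$ of generators.

The generators have no $K_{k+1}$ minor, and clique sums preserve this property. So $H'$ has no $K_{k+1}$ minor. The $k-5$ added nodes are adjacent to each other and to all nodes of $Q_n$. Hence the subgraph $H$ of $H'$ induced by the nodes of $Q_n$ has no $K_6$ minor. But $H$ has a clique decomposition with bags of size at most $m<n$, contradicting Lemma \ref{lem:bag}.
\qed\end{proof}

For $k\le4$ the class $\GG_k$ is finitely generated by the results of \cite{LV} recalled in the Introduction. This completes the proof of the Main Theorem.

\section{Concluding remarks}\label{sec:concl}

Taking $H$ to be a clique sum of copies of $K_5$ in Lemma \ref{lem:bag} shows that $\tw(Q_n)\ge5$ for $n\ge6$. So these graphs play the role in $\GG_5$ that $V_8$ and the pentagonal prism play in $\GG_4$: their Gram dimension is smaller than the tree-width bound. A structural description of $\GG_5$ by clique sums will need an infinite family of basic graphs.

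We have not tried to optimize the constants in Theorem \ref{thm:many}, and we have no matching upper bound. Is the number of nodes of a minimal forbidden minor for $\GG_k$ bounded by a polynomial in $k$, and if so, is the exponent 3 correct?

Finally, our results do not settle the question of \cite{LV} whether $\ed(\nabla G)\le\ed(G)+1$, or equivalently whether $\gd(G)=\ed(G)+1$ for every graph. In view of \cite{Bar95}, a positive answer would imply $\binom{\gd(G)}2\le|E|$. Theorem \ref{thm:edges} establishes this consequence unconditionally.

\end{document}
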